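# Learning Probabilistic Unclean Databases with Cross-Tuple Constraints at Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A Probabilistic Unclean Database (PUD) explains a dirty table as a random intended table, weighted by soft integrity constraints, that has passed through a noisy channel. De Sa, Ilyas, Kimelfeld, Ré and Rekatsinas proved that learning the weights from dirty data alone is a convex problem when the noise is low enough. They obtained a size-independent noise threshold for constraints on single tuples, and left general constraints, general noise and convergence open.

We remove the low-noise condition and allow constraints on pairs of tuples, such as keys and functional dependencies. We assume that each tuple conflicts, in expectation, with a bounded number of $n$ random tuples. For every known channel that has bounded norm and a bounded inverse, we give a loss that is computable in polynomial time from one dirty table of $n$ tuples. With high probability the loss is strongly convex, and its minimizer has error $O(n^{-1/2})$. This rate is optimal even for a learner that sees the clean table. When the kind of error is known but its frequency is not, we learn the frequency at the same rate, provided that errors affect which tuples conflict.

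## 1 Introduction

Statistical data cleaning needs a model of clean data and a model of errors, and the parameters of both must be estimated. Clean examples are scarce. Often the only available data is the one dirty database that is to be cleaned.

De Sa et al. [7] formalized this task as *unsupervised learning* of a PUD. Their theorem on this task [7, Theorem 14] concerns intention parameters in a compact convex set. For given dirty data, it provides some $p>0$ such that the negative log-likelihood is convex in these parameters whenever each tuple is corrupted with probability at most $p$. For *unary* constraints the tuples are independent, so $p$ need not shrink with the database, and one dirty database serves as many examples. The authors ask what happens for more general constraints and noise, and they leave the complexity and the convergence of such learning open. The follow-up work of Carmeli et al. [2] on soft functional dependencies addresses cleaning with given weights.

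**Goals.** We want to learn from one dirty database when the constraints relate different tuples and the noise is heavy. The tuples are then dependent, and the dependencies are themselves hidden. For example, under the dependency $\mathsf{zip}\to\mathsf{city}$, an error in a zip code moves a tuple into an unrelated group. Grouping the dirty tuples by zip code therefore does not recover the groups of the intended database.

**Learning the intention.** We work in the Gibbs parfactor/update model of [7], with constraints on at most two tuples. Our main assumption is *bounded load*: every tuple conflicts with an $O(1/n)$ fraction of the tuple domain. The load and the weights may be arbitrarily large constants, and we assume no decay of correlations.

We first show that the convexity theorem of [7] has no size-independent threshold in this setting, even for one functional dependency (Proposition 3). We then give another objective, which is strongly convex with high probability at any noise level for which the channel is boundedly invertible. Its minimizer has error $O(n^{-1/2})$ (Theorem 5) and nearly maximizes the likelihood (Corollary 6). For instance, 99% of the cells may be overwritten by random values. The rate is optimal, and at logarithmic load learning can be impossible (Proposition 4).

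**Learning the noise level.** With unary constraints, noise can be indistinguishable from a flatter distribution of clean tuples. Cross-tuple constraints separate the two. We show that an unknown noise level can be learned together with the weights, again in polynomial time and with error $O(n^{-1/2})$ (Theorem 8).

**Earlier work.** The closest results concern Markov random fields. Chatterjee [3] and Dagan et al. [6] learn Ising models from one *clean* sample. Goel, Kane and Klivans [10] learn them from *many* samples flipped at known rates, and note that it is unclear how to estimate an unknown flip rate. The bounds of [6, 10] are exponential in the total interaction strength at a variable. A PUD with one functional dependency is a field on the complete graph, where this strength is $\Theta(n)$ and, at bounded load, the alphabet has size $\Omega(n)$. For one degraded sample, Comets and Gidas [5] prove consistency of maximum likelihood for translation-invariant lattice fields, and Frigessi and Piccioni [8] treat the noisy planar Ising model. In these works it is known which variables interact.

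We use several existing ideas. Weighting by inverse conditional intensities goes back to Stoyan and Grabarnik [12], and it underlies the interaction screening of Vuffray et al. [13]. Inverting a channel factor by factor inside such a weight is due to [10]. Our Lemma 10 is a quantitative, fixed-size, noisy version of the Georgii–Nguyen–Zessin identity [9, 11], which is the basis of Takacs–Fiksel estimation for clean point processes [4]. Its variance argument follows [3]. What we add is a class of statistics that stays controlled when the noise rewires the conflicts, a convex loss within this class, and a test for the noise level.

**Organization.** Section 2 fixes notation. Section 3 defines the models and shows the limits of learning them. Sections 4 and 5 present the two learning theorems, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

**Databases and constraints.** We consider one relation with a finite set $T$ of possible tuples. As in [7], the set $T$ is listed in the input, and it may grow with the database. We write $\pi$ for the uniform distribution on $T$. A database with identifiers $1,\dots,n$ is a sequence $x\in T^n$. For a set or sequence $S$ of identifiers, $x_S$ denotes the tuples in $S$ and $x_{-S}$ denotes the others.

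Tuple features are collected in a map $f:T\to\mathbb R^{d_1}$. A unary constraint is the feature that equals $-1$ on violating tuples and $0$ elsewhere. There are also $d_2$ *binary* constraints $\forall s,t\,[\gamma(s,t)]$, where $\gamma$ is quantifier free and is evaluated on distinct identifiers. These include keys, functional dependencies (FDs), conditional FDs and two-tuple denial constraints.

The vector $\nu(s,t)\in\{0,1,2\}^{d_2}$ counts, for each binary constraint, how many of the orders $(s,t)$ and $(t,s)$ violate it. Tuples $s$ and $t$ *conflict*, written $s\sim t$, if $\nu(s,t)\ne0$.

**Gibbs PUDs.** A parameter vector $\xi=(\xi_1,\xi_2)$ consists of feature weights and positive constraint weights. Put $w_\xi(s,t)=\langle\xi_2,\nu(s,t)\rangle$. The *intention* is the distribution
$$\mathcal I_\xi(x)=\frac1{Z(\xi)}\exp\Big(\sum_i\langle\xi_1,f(x_i)\rangle-\sum_{i<j}w_\xi(x_i,x_j)\Big).$$
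The *realization* is given by a stochastic matrix $K$ on $T$, called the *channel*. The intended database $I$ is drawn from $\mathcal I_{\xi^*}$. The observed database $J$ is obtained by drawing each $J_i$ independently from the row $K(I_i,\cdot)$. The learner sees only $J$. The negative log-likelihood is $l(\xi;J)=-\log\Pr_\xi(J)$.

**Conventions.** We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. For a matrix $B$, the norm $\|B\|$ is the largest absolute row sum or column sum.

*Applying* $B$ to an argument of a function replaces $h(\dots,s,\dots)$ by $\sum_tB(s,t)h(\dots,t,\dots)$. We write $Bh$ for the result of applying $B$ to every tuple argument. For example, $(KH)(I)=\mathbb E[H(J)\mid I]$. For $g:T^m\to\mathbb C$ we abbreviate
$$\int g=n^{m-1}\,\mathbb E\,g(\mathbf t),\qquad\text{where }\mathbf t\text{ is uniform on }T^m .$$
Running times count arithmetic operations, with scalar and matrix exponentials treated as exact.

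## 3 PUDs of Bounded Load

Let $\deg(t)=n\,\pi\{s:s\sim t\}$ be the expected number of conflicts between $t$ and $n$ uniform tuples. The *load* is $\max_t\deg(t)$.

**Definition 1.** Let $M\ge2$. A model is *$M$-regular* if the following hold.

1. We have $d_1+d_2\le M$ and $|f|\le M$, and $\xi^*$ lies in $\mathcal X=[-M,M]^{d_1}\times[1/M,M]^{d_2}$.
2. The load is at most $M$.
3. For all unit vectors $v_1,v_2$, we have $\operatorname{Var}_\pi\langle v_1,f\rangle\ge1/M$ and $\int\langle v_2,\nu\rangle^2\ge1/M$.

A channel is *$M$-invertible* if $\|K\|\le M$ and $\|K^{-1}\|\le M$.

Condition 3 excludes redundant parameters. It is a quantitative form of the full-rank assumption in the proof of [7, Theorem 14]. From now on, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. In particular, they do not depend on $n$ or $T$.

**Example 2.** Consider tuples $(\mathsf{zip},\mathsf{city},\mathsf{phone},\mathsf{name})$ with the FDs $\mathsf{zip}\to\mathsf{city}$ and $\mathsf{phone}\to\mathsf{name}$. Suppose that there are $\Theta(n)$ zip codes, $\Theta(n)$ phone numbers, and at least two cities and names. The load is bounded. For each FD, a uniform pair violates only that FD with probability $\Theta(1/n)$, which gives Condition 3 for the constraints. If each cell is independently overwritten by a uniform value with probability $p<1$, then $\|K\|=1$ and $\|K^{-1}\|\le((1+p)/(1-p))^4$.

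The unary case of [7] over a fixed $T$ has load zero. Its low-noise condition, for any $p<1/2$, gives $\|K^{-1}\|\le|T|/(1-2p)$ by diagonal dominance. ∎

### 3.1 Inserting Tuples

For $\mathbf t\in T^m$ and a sequence $x$ of tuples, define
$$u(\mathbf t;x)=\Big(\sum_af(t_a),\ \ -\sum_{a<b}\nu(t_a,t_b)-\sum_{a,j}\nu(t_a,x_j),\ \ m\Big).$$
Inserting $\mathbf t$ into $x$ multiplies its unnormalized probability by
$$\lambda(\mathbf t;x)=\exp\langle(\xi^*,0),u(\mathbf t;x)\rangle .$$
Let $N(x)=\mathbb E_t\lambda(t;x)$, where $t$ is one uniform tuple. Given $I_{-i}$, the tuple $I_i$ has density $\lambda(\cdot\,;I_{-i})/N(I_{-i})$ with respect to $\pi$.

For a single tuple $t$ and for $x$ of length at most $n$, we have
$$\lambda(t;x)\le C,\qquad c\le N(x)\le C,\qquad |N(x)-N(x_{-i})|\le C/n. \tag{1}$$
The first two upper bounds hold because the constraint weights are positive. The lower bound follows from Jensen's inequality and $\mathbb E_t\,w_{\xi^*}(t,x_j)\le C/n$. The last bound holds because deleting $x_i$ changes $\lambda(t;x)$ only when $t\sim x_i$.

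Call a random database *spread* if each tuple, given all the others, has density at most $C$ with respect to $\pi$. By (1), $I$ is spread. If $\|K\|\le C$, then conditioning on $(I_{-i},J_{-i})$ shows that $J$ is spread as well.

### 3.2 Limits of Learning

The next proposition explains why we replace the likelihood by another objective.

**Proposition 3.** *Fix any $p\in(0,1/4)$. For all large $n$ there are a $4$-regular model with one FD, a channel that corrupts each tuple with probability $p$, and a database $J$ such that $l(\cdot\,;J)$ is not convex on $\mathcal X$.*

Hence no single threshold in [7, Theorem 14] serves all $n$ and $J$. The following proposition identifies the best possible rate and shows that some bound on the load is needed.

**Proposition 4.** *The following hold even if the learner sees $I$.*

1. *In every $M$-regular model with at least one parameter, every estimator has error at least $c/\sqrt n$ with probability at least $1/4$, for some $\xi^*\in\mathcal X$.*
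2. *There are models with one FD and load $O(\log n)$ in which the intentions for the weights $1$ and $2$ have total variation distance $o(1)$.*

## 4 Learning the Intention

In this section the channel $K$ is known, as it is held fixed in [7, Theorem 14].

**Parameters.** We add one scalar parameter that stands for the unknown normalization. Write $\beta=(\xi,\alpha)$ and
$$\beta^*=(\xi^*,-\log N(I)).$$
The last coordinate of $\beta^*$ is random. By (1), we can fix a box $\mathcal B=\mathcal X\times[-C,C]$ that always contains $\beta^*$.

**The loss.** For a function $F(\mathbf t;x)$ with $\mathbf t\in T^m$, let
$$U_F(x)=\frac1n\sum_SF(x_S;x_{-S}),$$
where $S$ ranges over the sequences of $m$ distinct identifiers. For $\sigma:T^m\to[0,\infty)$, let
$$F_{\sigma,\beta}(\mathbf t;x)=\sigma(\mathbf t)\,e^{-\langle\beta,u(\mathbf t;x)\rangle}.$$
We use single tuples and conflicting pairs, that is, $\sigma_1(t)=1$ and $\sigma_2(s,t)=\mathbf 1[s\sim t]$. Define
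$$L_\beta(x)=\sum_{m=1}^2\Big(U_{F_{\sigma_m,\beta}}(x)+\int\sigma_m(\mathbf t)\langle\beta,u(\mathbf t;x)\rangle\Big),\qquad \widehat L(\beta)=(K^{-1}L_\beta)(J).$$
Given $I$, the value $\widehat L(\beta)$ is an unbiased estimate of $L_\beta(I)$. The entries of $K^{-1}$ can be negative, so the convexity of $\widehat L$ is not automatic.

**Theorem 5.** *Consider an $M$-regular model with a known $M$-invertible channel. The loss $\widehat L$ and its gradient can be evaluated in time polynomial in $n$ and $|T|$. If $\eta\in(0,1)$ and $n\ge C/\eta$, then the following hold with probability at least $1-\eta$.*

1. *Throughout $\mathcal B$, all eigenvalues of the Hessian of $\widehat L$ lie in $[c,C]$.*
2. *The minimizer $(\hat\xi,\hat\alpha)$ of $\widehat L$ over $\mathcal B$ satisfies $|\hat\xi-\xi^*|\le C/\sqrt{\eta n}$.*

By the first item, $O(\log n)$ steps of projected gradient descent find the minimizer to accuracy $1/n$. The estimate also nearly solves the likelihood problem posed in [7], whether or not that problem is convex.

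**Corollary 6.** *In the setting of Theorem 5, with any fixed confidence,*
$$\tfrac1n\,l(\hat\xi;J)\le\min_{\xi\in\mathcal X}\tfrac1n\,l(\xi;J)+O(n^{-1/2}).$$

## 5 Learning the Noise Level

We now assume that the kind of error is known and its frequency is not. An *elementary error* is a doubly stochastic matrix $Q$ on $T$. At noise level $\theta$, each tuple suffers a Poisson number of elementary errors with mean $\theta$. The channel is therefore
$$K_\theta=\exp\big(\theta(Q-\mathrm{Id})\big).$$

**Definition 7.** Let $r$ and $s$ be independent uniform tuples, and draw $t$ from $Q(s,\cdot)$. The error $Q$ is *$M$-visible* if $n\Pr[r\sim s\text{ and }r\not\sim t]\ge1/M$.

In Example 2, let $Q$ overwrite one randomly chosen cell. This error is $M$-visible for a constant $M$, and $K_\theta$ is the channel of that example with $p=1-e^{-\theta/4}$. Visibility cannot be dropped: if $Q$ overwrites an attribute that no constraint or feature mentions, the distribution of $J$ does not depend on $\theta$.

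**Theorem 8.** *Consider an $M$-regular model with channel $K_{\theta^*}$, where $Q$ is known and $M$-visible and $\theta^*\in[0,M]$ is unknown. There is an algorithm that, given $J$ and $\eta\in(0,1)$, returns $(\hat\xi,\hat\theta)$ such that, with probability at least $1-\eta$,*
$$|\hat\xi-\xi^*|+|\hat\theta-\theta^*|\le C/\sqrt{\eta n}.$$
*For fixed $M$, its running time is polynomial in $n$ and $|T|$.*

The idea is that the intention pays an exponential price in $k$ for a tuple with $k$ conflicts, whereas a single error can create all $k$ conflicts. If we undo too little noise, such tuples remain too frequent.

**Stars.** Let $T_1=\{t:\deg(t)\ge1/(4M^4)\}$. A *random star* $\mathbf t=(t_0,\dots,t_k)$ has a *center* $t_0$ that is uniform on $T_1$, and $k$ *leaves* drawn independently and uniformly from the tuples that conflict with $t_0$. Put
$$\sigma(\mathbf t)=\frac{\mathbf 1[t_0\in T_1]}{\pi(T_1)}\prod_{a=1}^k\frac{\mathbf 1[t_a\sim t_0]}{\deg(t_0)},$$
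so that $\int\sigma g$ is the mean of $g$ on a random star.

Let $F^0_\beta=F_{\sigma,\beta}$. Obtain $F^1_\beta$ and $F^2_\beta$ from $F^0_\beta$ by applying $Q$ and $K_M$, respectively, to the center argument only. For $q=0,1,2$, define
$$\psi_q(\beta,\theta)=\big(K_\theta^{-1}U_{F^q_\beta}\big)(J).$$

**The algorithm.** The constants $k$ and $\Gamma$ depend only on $M$ and are chosen in the proof. For each multiple $\theta$ of $1/n$ in $[0,M]$, run the gradient descent of Section 4 with the channel $K_\theta$, and let $\beta_\theta\in\mathcal B$ be its output. *Accept* $\theta$ if
$$|\psi_0(\beta_\theta,\theta)-1|\le\frac{\Gamma}{\sqrt{\eta n}},\qquad\psi_1(\beta_\theta,\theta)\ge k^6,\qquad\psi_2(\beta_\theta,\theta)\le e^{k^2}. \tag{2}$$
Return the smallest accepted $\theta$ and the $\xi$-part of $\beta_\theta$. If no value is accepted, return arbitrary admissible parameters.

## 6 Concluding Remarks

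For binary constraints of bounded load, one dirty database determines the intention at the same rate as one clean database, and no low-noise condition is needed. The constraints also reveal the noise level.

Our results do not cover constraints on three or more tuples, or channels with several unknown parameters. The second extension seems to need a new idea, since our proof uses the fact that undoing too little noise leaves a stochastic channel. Finally, our constants grow quickly with $M$. It remains open how far the load can grow between the constant of Theorem 5 and the logarithm of Proposition 4.

## A Proofs

### A.1 Proof of Proposition 3

Let $T=\{1,\dots,n\}\times\{0,1\}$, with attributes $A$ and $B$. Take the FD $A\to B$ with weight $1$, and the feature $f(t)=t.B$ with weight $h\in[0,1]$. The load is $1/2$, $\operatorname{Var}_\pi f=1/4$ and $\int\nu^2=2$, so the model is $4$-regular. The channel flips $B$ with probability $p$.

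Let all tuples of $J$ have $A=1$, and let $y\in\{0,1\}^n$ list their $B$-values, $s$ of which are ones. With $|\cdot|_1$ denoting the $\ell_1$ norm,
$$Z(h)\Pr\nolimits_h(J)=\sum_{z\in\{0,1\}^n}e^{h|z|_1-2|z|_1(n-|z|_1)}\,p^{|z-y|_1}(1-p)^{n-|z-y|_1}.$$
If $z$ has distance $r\le n/2$ from a constant vector, its term is at most $(e^{1-n}/p)^r$ times the term of that vector. Since $(1+e^{1-n}/p)^n\to1$, the sum equals
$$(1+o(1))\big(p^s(1-p)^{n-s}+e^{hn}p^{n-s}(1-p)^s\big).$$

Put $b=\log((1-p)/p)>1$. For any $h_0\in(0,1)$ we can choose $s$ with $(n-2s)b=h_0n+O(1)$. Then, up to a term that does not depend on $h$,
$$\tfrac1n\,l(h;J)=\tfrac1n\log Z(h)-\max(0,h-h_0)+o(1).$$

The function $\frac1n\log Z$ is convex with slope in $[0,1]$. On one of the intervals $[0,\frac12]$ and $[\frac12,1]$, its slope grows by at most $\frac12$. Let $h_0$ be the midpoint of that interval. The second difference of $l/n$ at $h_0$ with step $\frac14$ is at most $\frac18-\frac14+o(1)$, which is negative for large $n$.

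By continuity, the conclusion persists for nearby channels with positive entries, which have the Gibbs form used in [7]. ∎

### A.2 Proof of Proposition 4

*Item 1.* Since $I$ is spread, its expected number of conflicting pairs is at most $Cn$. Hence
$$|\nabla\log Z|\le Cn\quad\text{on }\mathcal X. \tag{3}$$
Vary one parameter over an interval of length one, and cut this interval into $k$ equal pieces. On some piece, the derivative of $\log Z$ grows by at most $Cn/k$.

The symmetrized Kullback–Leibler divergence between the intentions at the endpoints of this piece equals that growth times $1/k$. It is at most $1/2$ for a suitable $k=O(\sqrt n)$. By Pinsker's inequality, the two intentions have total variation distance at most $1/2$. So at one of the endpoints, the estimator errs by at least $1/(2k)$ with probability at least $1/4$.

*Item 2.* Take $T=\{1,\dots,k\}\times\{0,1\}$ with $k=\lfloor n/(3\log n)\rfloor$, no features, and the FD $A\to B$ with weight $w\ge1$. Summing over the $B$-values of a group of $r$ tuples that agree on $A$ gives
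$$\sum_j\binom rje^{-2wj(r-j)}\le2(1+e^{-r})^r\le2(1+2e^{-r/2}).$$
Let $r_1,\dots,r_k$ be the group sizes under independent uniform $A$-values. Then
$$\frac{Z}{k^n2^k}\le\mathbb E\prod_a(1+2e^{-r_a/2})=\sum_{S\subseteq[k]}2^{|S|}\Big(1-\frac{|S|(1-e^{-1/2})}k\Big)^n\le\big(1+2e^{-0.39n/k}\big)^k=1+o(1).$$
The consistent databases contribute at least $k^n2^k\Pr[\text{all }r_a>0]=(1-o(1))k^n2^k$ to $Z$. So for every $w\ge1$, the intention is within $o(1)$ of the uniform distribution on consistent databases. ∎

### A.3 Proof of Theorem 5

We first introduce a class of functions and prove three lemmas about it. In these lemmas, constants may also depend on the number of roots and on the bound $D$ defined below.

**Kernels.** For a *kernel* $h:T^r\to\mathbb C$, define
$$\|h\|=\max_{\emptyset\ne A\subseteq[r]}\ \max_{\mathbf t_A}\ n^{r-|A|}\,\mathbb E_{\mathbf t_{-A}}|h(\mathbf t)|,$$
where the arguments outside $A$ are independent and uniform. This norm has three properties.

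- **(N1)** Applying a matrix $B$ to one argument multiplies the norm by at most $\|B\|$. Use row sums if the argument is in $A$, and column sums otherwise.
- **(N2)** For $r\ge2$, the kernel $n\,\mathbb E_{t_r}h$ has norm at most $\|h\|$. This is immediate from the definition.
- **(N3)** The kernel $h(\mathbf t)\mathbf 1[s\sim t_a]$, with a new argument $s$, has norm at most $M\|h\|$.

For (N3) there are three cases. If $s$ is not fixed, average over $s$ first and use the load bound. If $s$ and some other argument are fixed, bound the indicator by one. If only $s$ is fixed, average over the arguments other than $t_a$ first, and then use the load bound for $s$.

**Local functions and statistics.** A *local function with $m$ roots* has the form
$$F(\mathbf t;x)=\sum_Ah_{|A|}(\mathbf t,x_A),\qquad \mathbf t\in T^m,\quad\|h_r\|\le D^{r+1}.$$
Here $A$ ranges over the sets of identifiers of $x$, the kernel $h_r$ is symmetric in its last $r$ arguments, and $D$ is a constant. A *local statistic* has the form
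$$H(x)=h_0+\frac1n\sum_{A\ne\emptyset}h_{|A|}(x_A),\qquad|h_0|\le D,\quad\|h_r\|\le D^{r},$$
with symmetric kernels. Both are defined for $x$ of any length, with $n$ held fixed. The following closure properties hold, with a larger $D$.

- **(L1)** If $F$ is local, $\|B\|\le C$, and the rows of $B$ sum to one, then $BF$ is local. So is the result of applying $B$ to one root. Both claims follow from (N1).
- **(L2)** If $F$ is local, then so is $F(\mathbf t;x)\,g(\mathbf t)\prod_j(1+b(\mathbf t,x_j))$, provided that $g$ and $b$ are bounded and $b(\mathbf t,s)=0$ unless $s$ conflicts with a root. Indeed, the new kernel on a set of size $r$ is a sum of $3^r$ terms $g(\mathbf t)h_{|A|}(\mathbf t,x_A)\prod_{j\in A'}b(\mathbf t,x_j)$, where $A\cup A'$ is that set. Bound the factors with $j\in A$ by $C$ and the others by $C\sum_a\mathbf 1[x_j\sim t_a]$, and use (N3).
- **(L3)** If $F$ is local with $m\ge2$ roots, then $n\,\mathbb E_{t_m}F$ is local with $m-1$ roots. For every $m\ge1$, the function $x\mapsto\int F(\mathbf t;x)$ is a local statistic. Both claims follow from (N2).
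- **(L4)** If $F$ is local, then $U_F$ is a local statistic. Moreover, $G(t;x)=\sum_SF(x_S,t;x_{-S})$, summed over the sequences of $m-1$ distinct identifiers, is local with one root. In both cases, the kernel on a set of size $r\ge1$ is a sum of at most $r^m$ kernels of $F$ with permuted arguments.

By (N3), the kernels $\sigma_1$ and $\sigma_2$ have bounded norm. By (L2), the functions $F_{\sigma_m,\beta}$ are therefore local, uniformly for complex $\beta$ in a bounded set.

We use the Efron–Stein inequality [1, Theorem 3.1] in the following form. If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th variable, then $\mathbb E|Y-\mathbb EY|^2\le\sum_i\mathbb E|Y-Y_i|^2$.

**Lemma 9.** *Let $X\in T^n$ be spread, let $H$ be a local statistic, and let $F$ be local with one root.*

1. *We have $\|H(X)-H(X_{-i})\|_2\le C/n$, $\|H(X)\|_2\le C$, and $\|F(X_i;X_{-i})\|_2\le C$.*
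2. *With probability at least $1-C/n$, we have $|H(X)|\le C$.*

*Proof.* Let $h$ be a kernel with $r+1$ arguments, and let $Y=\sum_A|h(X_i,X_A)|$, summed over the sets $A$ of size $r$ that avoid $i$. The number of pairs $A,A'$ with $|A\cap A'|=j$ is at most $n^{2r-j}/(j!\,(r-j)!^2)$.

For such a pair, the tuples involved have joint density at most $C^{2r+1}$. Averaging first over $A'\setminus A$ and then over $A$ gives
$$\mathbb E\,|h(X_i,X_A)|\,|h(X_i,X_{A'})|\le C^{2r+1}\|h\|^2\,n^{-(r-j)}\,n^{-r}.$$
Since $\sum_j1/(j!\,(r-j)!^2)\le2^r/r!$, we obtain
$$\|Y\|_2\le C^{r+1}\|h\|/\sqrt{r!}.$$
These bounds are summable over $r$ when $\|h\|\le D^{r+1}$. This proves the first and third claims of Item 1. The second follows by charging each nonempty set to its members and averaging over $i$.

For Item 2, replace all kernels by their absolute values, so that adding tuples can only increase $H$. Given its predecessors, each $X_i$ has density at most some constant $C_0$. We can therefore generate $X$ by rejection sampling from a stream of independent uniform tuples, with acceptance probability $1/C_0$ at each step. Except with probability $e^{-cn}$, the database $X$ is a subsequence of the first $\lceil2C_0n\rceil$ proposals.

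The calculation for Item 1 also applies to these independent proposals. So $H$, evaluated on them, has mean at most $C$ and, by Efron–Stein, variance at most $C/n$. Chebyshev's inequality completes the proof. ∎

For a local function $F$ with $m$ roots, define
$$W_F(x)=N(x)^{-m}\int F(\mathbf t;x)\lambda(\mathbf t;x).$$
In particular, $W_F(I)=\int F(\mathbf t;I)\,e^{\langle\beta^*,u(\mathbf t;I)\rangle}$. The next lemma compares two random quantities. It does not require either of them to be concentrated around its mean.

**Lemma 10.** *If $F$ is local and $\|K\|\le C$, then $\|U_F(J)-W_{KF}(I)\|_2\le C/\sqrt n$.*

*Proof.* Given $I$, the tuples of $J$ are independent and $U_F(J)$ has mean $U_{KF}(I)$. Efron–Stein and Lemma 9 give
$$\|U_F(J)-U_{KF}(I)\|_2^2\le\sum_i\|U_F(J)-U_F(J_{-i})\|_2^2\le C/n.$$
By (L1), it remains to prove that $\|U_F(I)-W_F(I)\|_2\le C/\sqrt n$ for every local $F$. We use induction on the number $m$ of roots.

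Let $m=1$. By (L2) and (L3), the product $NW_F$ is a local statistic. Lemma 9 and (1) then give
$$\|W_F(I)-W_F(I_{-i})\|_2\le C/n.$$
By Lemma 9 again, the same bound holds for $Y=U_F-W_F$.

Put $\Delta_i=F(I_i;I_{-i})-W_F(I_{-i})$. The conditional law in Section 3.1 gives $\mathbb E[\Delta_i\mid I_{-i}]=0$, and Lemma 9 gives $\|\Delta_i\|_2\le C$. Moreover, $Y(I)=\frac1n\sum_i\Delta_i+\rho$ with $\|\rho\|_2\le C/n$. Hence
$$\|Y(I)\|_2^2=\frac1n\sum_i\mathbb E\Big[\Delta_i\,\overline{\big(Y(I)-Y(I_{-i})\big)}\Big]+\mathbb E\big[\rho\,\overline{Y(I)}\big]\le\frac Cn+\frac Cn\|Y(I)\|_2 .$$
It follows that $\|Y(I)\|_2\le C/\sqrt n$.

Now let $m\ge2$. Take $G$ from (L4), and put
$$F'(\mathbf t';x)=n\,\mathbb E_t\big[F(\mathbf t',t;x)\,\lambda(t;(\mathbf t',x))\big].$$
By (L2) and (L3), the function $F'$ is local with $m-1$ roots. The definitions give $U_F=U_G$ and $W_G=U_{F'}/N$. Since $\lambda((\mathbf t',t);x)=\lambda(\mathbf t';x)\,\lambda(t;(\mathbf t',x))$, we also have $W_F=W_{F'}/N$. Thus
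$$U_F-W_F=(U_G-W_G)+(U_{F'}-W_{F'})/N,$$
and the claim follows from the induction hypothesis and (1). ∎

**Lemma 11.** *Let $F_\zeta$ be local functions whose kernels are entire in a fixed number of complex parameters $\zeta$, with $D$ bounded on bounded sets. Fix a real box, and let $n\ge C/\eta$. With probability at least $1-\eta$, the following hold throughout the box for all derivatives in $\zeta$ of order $0$ to $3$.*

1. *The derivatives of $U_{F_\zeta}(J)-W_{KF_\zeta}(I)$ have modulus at most $C/\sqrt{\eta n}$.*
2. *The derivatives of $U_{F_\zeta}(J)$ have modulus at most $C$.*

*Proof.* Choose a product of circles that surrounds the box at distance at least one. By Cauchy's formula, on the box each of these derivatives of an entire function is at most $C$ times the average modulus of the function over the circles.

For Item 1, this average has $L^2$ norm at most $C/\sqrt n$ by Lemma 10, and we apply Chebyshev's inequality.

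For Item 2, the average is at most $H(J)$, where the kernels of $H$ are the averaged absolute values of the kernels of $U_{F_\zeta}$. This $H$ is a local statistic, so Lemma 9(2) applies. ∎

We now prove the theorem. Put $\varepsilon=(\eta n)^{-1/2}$. We use a bounded number of events, so dividing $\eta$ among them affects only the constants.

*Running time.* Fix $S$ and the value $\mathbf t$ of $x_S$. Then $F_{\sigma_m,\beta}(\mathbf t;x_{-S})$ is a function of $\mathbf t$ times $\prod_{j\notin S}\exp\big(\sum_aw_\xi(t_a,x_j)\big)$, so $K^{-1}$ can be applied to each factor separately. There are at most $(n|T|)^m$ choices of $(S,\mathbf t)$. The part of $L_\beta$ that is linear in $\beta$ has the form
$$b_0+\frac1n\sum_jb(x_j),\qquad|b_0|,|b|\le C|\beta|, \tag{4}$$
where the bounds follow from the load condition. Hence $\widehat L$ and its gradient are computable in polynomial time.

*Comparison with a convex function.* Define
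$$L^\circ(\beta)=\sum_{m=1}^2\int\sigma_m(\mathbf t)\Big(e^{\langle\beta^*-\beta,u(\mathbf t;I)\rangle}+\langle\beta,u(\mathbf t;I)\rangle\Big).$$
Differentiation shows that $\nabla L^\circ(\beta^*)=0$.

Lemma 11, applied to $K^{-1}F_{\sigma_m,\beta}$, compares the exponential terms of $\widehat L$ and $L^\circ$. By (4), each coefficient of the difference of their linear terms is, given $I$, an average of $n$ independent, bounded, centered variables. So on an event of the required probability,
$$\text{the derivatives of }\widehat L-L^\circ\text{ of order at most two are bounded by }C\varepsilon\text{ on }\mathcal B, \tag{5}$$
and the Hessian of $\widehat L$ is bounded by $C$.

For any fixed constant $C_1$, properties (L2) and (L3) and Lemma 9(2) also let us assume that
$$\sum_{m=1}^2\int\sigma_m(\mathbf t)\exp\Big(C_1\sum_{a,j}\mathbf 1[t_a\sim I_j]\Big)\le C. \tag{6}$$
We take $C_1$ sufficiently large in terms of $M$.

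*Strong convexity.* For $v=(v_1,v_2,v_3)$, let
$$Y(v)=\sum_{m=1}^2\int\sigma_m(\mathbf t)\,|\langle v,u(\mathbf t;I)\rangle| .$$
We claim that $Y(v)\ge c|v|$ for every $I$. The identity
$$\langle v_2,\nu(s,t)\rangle=\langle v,\ u(s;I)+u(t;I)-u((s,t);I)\rangle$$
and the load bound give $\int|\langle v_2,\nu\rangle|=\int\sigma_2|\langle v_2,\nu\rangle|\le CY(v)$. Since $\nu$ is bounded, Condition 3 implies $|v_2|\le CY(v)$.

Using the load bound again,
$$\mathbb E_t|\langle v_1,f(t)\rangle+v_3|\le Y(v)+C|v_2|\le CY(v).$$
Since $f$ is bounded, Condition 3 shows that the left side is at least $c(|v_1|+|v_3|)$. This proves the claim.

For $\beta\in\mathcal B$, the Cauchy–Schwarz inequality and (6) now give
$$c|v|^2\le Y(v)^2\le\big(v^{\mathsf T}\nabla^2L^\circ(\beta)v\big)\sum_{m=1}^2\int\sigma_m\,e^{\langle\beta-\beta^*,u(\mathbf t;I)\rangle}\le C\,v^{\mathsf T}\nabla^2L^\circ(\beta)v.$$
Together with (5), this proves Item 1 for $n\ge C/\eta$.

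*Error.* The minimizer $\hat\beta$ satisfies $\langle\nabla\widehat L(\hat\beta),\hat\beta-\beta^*\rangle\le0$. By strong convexity and (5),
$$c|\hat\beta-\beta^*|^2\le\langle\nabla\widehat L(\hat\beta)-\nabla\widehat L(\beta^*),\hat\beta-\beta^*\rangle\le|\nabla\widehat L(\beta^*)|\,|\hat\beta-\beta^*|\le C\varepsilon\,|\hat\beta-\beta^*|. \tag{7}$$
This proves Item 2. ∎

### A.4 Proof of Corollary 6

Let $g(x)=\big(\sum_if(x_i),\,-\sum_{i<j}\nu(x_i,x_j)\big)$. With expectations taken under $\xi^*$,
$$\frac{\Pr_\xi(J)}{\Pr_{\xi^*}(J)}=\frac{Z(\xi^*)}{Z(\xi)}\,\mathbb E\big[e^{\langle\xi-\xi^*,g(I)\rangle}\mid J\big].$$
Jensen's inequality and (3) give
$$l(\hat\xi;J)-l(\xi^*;J)\le|\hat\xi-\xi^*|\,\big(Cn+\mathbb E[\,|g(I)|\mid J]\big).$$
Since $\mathbb E|g(I)|\le Cn$, Markov's inequality and Theorem 5 bound this by $O(\sqrt n)$ with any fixed confidence.

Each likelihood ratio above has mean at most one, and $l$ is $Cn^2$-Lipschitz. Markov's inequality and a union bound over a grid of mesh $n^{-2}$ in $\mathcal X$ give $l(\xi^*;J)-\min_\xi l(\xi;J)=O(\log n)$ with any fixed confidence. Adding the two bounds proves the corollary. ∎

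### A.5 Proof of Theorem 8

In this proof, $c$ and $C$ do not depend on the number $k$ of leaves, while $C_k$ may. We choose $k$ large in terms of $M$, and then choose $\Gamma$. Put $\varepsilon=(\eta n)^{-1/2}$ and $w=w_{\xi^*}$.

We may assume that $\varepsilon$ is sufficiently small in terms of $M$ and $k$. Otherwise the claimed bound holds for any admissible output, since the parameter sets are bounded. The running time is polynomial by the factorization in Section A.3, now with $k+1$ roots.

**Step 1: One error can add many conflicts to a star.** Draw $(s,t)$ with probability $\pi(s)Q(s,t)$. Both marginals are uniform, because $Q$ is doubly stochastic. With $r$ uniform, define
$$\chi(s,t)=n\,\mathbb E_r\big[\mathbf 1[r\sim t]\,(w(t,r)-w(s,r))\big].$$
On conflicting pairs we have $1/M\le w\le2M^2$. The equality of the marginals and visibility give
$$\mathbb E\chi=n\,\mathbb E\big[w(s,r)\,\mathbf 1[r\not\sim t]\big]\ge M^{-2}.$$
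Also, $\chi(s,t)\le2M^2\deg(t)\le2M^3$.

Call $(s,t)$ *good* if $\chi(s,t)\ge1/(2M^2)$. By the two bounds, good pairs have probability at least $c$, and every good pair has $t\in T_1$. In particular, $\pi(T_1)\ge c$. It follows that the center of a random star has density at most $C$ with respect to $\pi$. By the load bound and the definition of $T_1$, so does each leaf. By (N3), we also have $\|\sigma\|\le C_k$.

A *backward step* moves from $t$ to $s$ with probability $Q(s,t)$. Let $\mathbf t$ be a random star, and obtain $\mathbf t'$ from it by one backward step at the center. The event $\mathcal G$ that $(t_0',t_0)$ is good has probability at least $c$. Conditioned on $\mathcal G$, each tuple of $\mathbf t$ and $\mathbf t'$ still has density at most $C$.

For every fixed $I$, we claim that
$$\mathbb E\big[\langle\beta^*,u(\mathbf t';I)-u(\mathbf t;I)\rangle\ \big|\ \mathcal G\big]\ge ck-C. \tag{8}$$
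Indeed, given $(t_0',t_0)$, each leaf contributes $\chi(t_0',t_0)/\deg(t_0)\ge c$ in expectation. The features contribute at least $-C$. By the density and load bounds, so do the conflicts between $t_0'$ and $I$.

**Step 2: Concentration.** For complex $\theta$, the matrix $K_\theta^{-1}$ has norm at most $e^{2|\theta|}$, and its rows sum to one. So Lemma 11 applies with $\zeta=(\beta,\theta)$. Write $\delta=\theta^*-\theta$ and
$$\Psi_q(\beta,\theta)=W_{K_\delta F^q_\beta}(I).$$
Let $\widehat L_\theta$ be the loss computed with the channel $K_\theta$. With probability at least $1-\eta$, all of the following hold on $\mathcal B\times[0,M]$.

- The bounds (5) and (6) hold, with $\widehat L=\widehat L_{\theta^*}$.
- The gradient and the Hessian of $\widehat L_\theta$ are $C$-Lipschitz in $\theta$. This follows from Lemma 11(2) and (4).
- For each $q$, we have $|\psi_q-\Psi_q|\le C_k\varepsilon$, and $\psi_q$ is $C_k$-Lipschitz.

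Fix $I$ and $J$ with these properties. If $k$ is large and $0\le\delta\le k^{-3}$, then $\widehat L_\theta$ is still strongly convex, and its gradient at $\beta^*$ has norm at most $C(\delta+\varepsilon)$. As in (7),
$$|\beta_\theta-\beta^*|\le C(\delta+\varepsilon)\qquad\text{whenever }0\le\delta\le k^{-3}. \tag{9}$$

**Step 3: A probabilistic representation.** For $\delta\ge0$, the matrix $K_\delta$ is doubly stochastic. Draw a random star $\mathbf t$. Obtain $\mathbf t'$ by letting each of its tuples take an independent Poisson$(\delta)$ number of backward steps. Independently, obtain $x'$ by passing $I$ through $K_\delta$. Expanding the definition of $W$ gives
$$\Psi_0(\beta,\theta)=\mathbb E\exp\big(\langle\beta^*,u(\mathbf t';I)\rangle-\langle\beta,u(\mathbf t;x')\rangle\big). \tag{10}$$
The same formula gives $\Psi_1$ if the center takes one additional step. It gives $\Psi_2$ if the center takes an additional Poisson$(M)$ number of steps.

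**Step 4: A grid point just below $\theta^*$ is accepted.** At $(\beta^*,\theta^*)$, formula (10) gives $\Psi_0=1$. Restricting to $\mathcal G$ and applying Jensen's inequality with (8) gives $\Psi_1\ge ce^{ck}$. For $\Psi_2$, the exponent is at most $Ck+\sum_jw(t_0,I_j)$, so (6) gives $\Psi_2\le e^{Ck}$. For large $k$, we therefore have
$$\Psi_0=1,\qquad\Psi_1\ge2k^6,\qquad\Psi_2\le\tfrac12e^{k^2}\qquad\text{at }(\beta^*,\theta^*).$$

Let $\theta$ be the largest grid point that does not exceed $\theta^*$, so that $\delta\le1/n\le\varepsilon$. By (9) and Step 2,
$$|\psi_q(\beta_\theta,\theta)-\Psi_q(\beta^*,\theta^*)|\le C_k\varepsilon .$$
Choose $\Gamma$ to be this constant $C_k$. Then $\theta$ satisfies (2). Since the algorithm returns the smallest accepted value, $\hat\theta\le\theta^*$.

From now on, let $\theta=\hat\theta$ and $\beta=\beta_{\hat\theta}$. If $\delta=0$, the theorem follows from (9), so assume that $\delta>0$. By (2) and Step 2, the values at $(\beta,\theta)$ satisfy
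$$|\Psi_0-1|\le C_k\varepsilon\le\tfrac12,\qquad\Psi_1\ge\tfrac12k^6,\qquad\Psi_2\le2e^{k^2}. \tag{11}$$

**Step 5: A coarse bound on $\delta$.** Let $A_j\ge0$ be the expectation in (10), given that the center takes exactly $j$ steps. Let $p_j=e^{-\delta}\delta^j/j!$. Then
$$\Psi_0=\sum_jp_jA_j,\qquad\delta\,\Psi_1=\sum_jj\,p_jA_j,\qquad\Psi_2=e^{-M}\sum_j\Big(1+\frac M\delta\Big)^jp_jA_j.$$
Since $\delta\le M$, we have $1+M/\delta\ge2$. Jensen's inequality for the probability weights $p_jA_j/\Psi_0$ gives
$$\Psi_2/\Psi_0\ge e^{-M}\,2^{\delta\Psi_1/\Psi_0}.$$
Together with (11), this yields, for large $k$,
$$\delta\le4k^{-6}\log_2\big(4e^{M+k^2}\big)\le k^{-3}.$$
In particular, (9) applies to $\beta$.

**Step 6: A sharp bound on $\delta$.** Write the exponent in (10) as
$$\langle\beta^*,u(\mathbf t';I)-u(\mathbf t;I)\rangle+\langle\beta^*-\beta,u(\mathbf t;I)\rangle+\langle\beta,u(\mathbf t;I)-u(\mathbf t;x')\rangle .$$
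We keep only two disjoint events in the expectation.

- No tuple of the star takes a step. This event has probability $e^{-(k+1)\delta}$, and on it the first term is zero.
- The center takes exactly one step, the leaves take none, and $\mathcal G$ holds. This event has probability at least $c\,\delta\,e^{-(k+1)\delta}$. By (8), the first term has conditional mean at least $ck-C$.

Conditioned on either event, each tuple of $\mathbf t$ has density at most $C$. Hence the conditional mean of $|u(\mathbf t;I)|$ is at most $Ck^2$, and the second term has conditional mean at least $-Ck^2|\beta-\beta^*|$.

The third term is at least $-\sum_{a,j}\mathbf 1[x'_j\ne I_j]\,w_\xi(t_a,I_j)$. Each $x'_j$ differs from $I_j$ with probability at most $\delta$, independently of the star and its steps. So this term has conditional mean at least $-Ck\delta$.

Applying Jensen's inequality on each event, and then (9), we obtain
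$$\Psi_0\ge e^{-Ck^2(\delta+\varepsilon)}\big(1+c\,e^{ck}\delta\big).$$
For large $k$ we have $ce^{ck}\ge k^3$. Since $k^3\delta\le1$, we also have $\log(1+k^3\delta)\ge k^3\delta/2$. Therefore, for large $k$,
$$\log\Psi_0\ge\big(\tfrac12k^3-Ck^2\big)\delta-Ck^2\varepsilon\ge\delta-Ck^2\varepsilon .$$
By (11), $\log\Psi_0\le C_k\varepsilon$, and hence $\delta\le C_k\varepsilon$. Then (9) gives $|\hat\xi-\xi^*|\le C_k\varepsilon$. Since $k$ depends only on $M$, the theorem follows. ∎
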